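# A Short Proof of the Greedy Guarantee for Deadline Constrained Data Forwarding in Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the problem of choosing which raw data packets to forward to the sink of a routing tree by a common deadline, under the 1-hop interference model and with at most one packet per node. Zheng and Shroff proved that the feasible sets form a 2-system, and a matroid when the sink has a single child. For a normalized monotone submodular utility, the greedy algorithm therefore attains 1/3 of the optimum in general and 1/2 in the single-child case. For an additive utility these factors become 1/2 and 1. We give a short, self-contained proof of this result. It rests on one inequality: a minimal infeasible set $C$ whose lowest level is $i$ satisfies $i+2(|C|-1)>D$, where $D$ is the deadline. The analysis needs no optimal schedule, no formula for the minimum delay, and no transformation of the network. Separately, we give a direct proof of the feasibility test that makes the algorithm run in polynomial time.**

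## I. Introduction

A wireless sensor network delivers its measurements to a sink over multiple hops, and interference limits how many of them can arrive by a given time. Under a tight deadline, some measurements must be left behind. Since nearby sensors tend to report overlapping information, the value of the selected measurements is naturally described by a monotone submodular function.

Zheng and Shroff [1] studied this selection problem on a routing tree under 1-hop interference, with at most one packet per node. Their main result for raw data forwarding is a constant factor guarantee for the greedy algorithm [1, Lemma IV.2 and Proposition IV.2]. The difficult step is to show that the sets of packets that meet the deadline form a 2-system, and a matroid if the sink has one child. Their proof replaces the tree by a multi-line network and then redistributes the packets into a second such network. It invokes exact delay formulas from [2], one of which they first have to correct. It ends with two exchange arguments, each with several cases, the second relying on the first.

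In this paper, we show that the exact delay is not needed for this step. It suffices to know that a *minimal* infeasible set is large. The reason is that packets near the sink can be sent ahead of those far from it, and the distant packets can then follow any schedule without catching up. Our contributions are as follows.

- We prove a lower bound on the size of a minimal infeasible set (Lemma IV.2). One comparison with elementary capacity bounds then gives both the matroid and the 2-system property (Lemma IV.4). All four guarantees of [1, Proposition IV.2] follow under the original assumptions (Proposition IV.1).
- We prove the exact feasibility criterion directly on the tree (Proposition IV.2). It is used only to implement the algorithm and plays no part in the approximation analysis.

The results themselves are due to [1] and [2], and our contribution is the proof. We do not address the separate results of [1] on in-network aggregation or on additive weights that are monotone in the level.

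Section II discusses earlier work, and Section III fixes the model. Section IV contains the proofs, and Section V concludes. The appendix includes the standard analysis of the greedy algorithm, so that no outside result is required.

## II. Related Work

The minimum time needed to collect a given set of packets has been studied extensively. Florens, Franceschetti and McEliece [2] treated lines and trees in the present model. Gargano and Rescigno [3] considered general topologies with one packet per sensor, and Bonifaci et al. [4] gave an approximation algorithm for a more general interference model. Two ingredients that we use come from this literature, in particular from [2]. One is to pipeline packets two slots apart, and the other is to bound the delay by the workload of the sink or of its child. The feasibility criterion in Section IV-D restates the formula of [2] as corrected in [1]. The schedule that we use for it is a version of the farthest-first rule of [2].

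Selecting packets under a deadline has received less attention. Revah, Segal and Yedidsion [5] minimize the number of late messages on a line. For submodular utility on a tree, the only proof of the greedy guarantee that we know is the one given by Zheng and Shroff [1].

The greedy bounds for $p$-systems are due to Jenkyns [6] and Korte and Hausmann [7] for additive functions, and to Fisher, Nemhauser and Wolsey [8] for submodular functions. Our appendix follows the usual charging argument, as in [9]. Comparing two feasible sets on either side of a threshold, as we do in Lemma IV.4, is familiar from the matroid of unit jobs with deadlines [10]. The new step here is to obtain that threshold from a minimal infeasible set.

## III. System Model and Problem Formulation

We use the model of [1]. Let $T$ be a tree with $n$ sensor nodes, rooted at a sink $s_0$. The *level* $\ell(v)$ of a node $v$ is its hop distance from $s_0$. A *branch* consists of a child of $s_0$ and all its descendants. Each sensor node initially holds at most one packet. Let $V$ be the set of nodes that hold one. We identify each packet with its source, so the level of a packet always means its initial level. For $S\subseteq V$, write
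$$S_{\ge i}=\{v\in S:\ell(v)\ge i\},\qquad S_{<i}=S\setminus S_{\ge i}.$$

Time is divided into slots $1,2,\dots$. A transmission takes one slot and moves one packet from a node to its parent. Packets may wait at any node. The 1-hop interference constraint requires that no node take part in two transmissions in the same slot.

Let $L_F(S)$ be the least number of slots in which all packets of $S$ can be delivered to $s_0$. Given an integer deadline $D\ge0$, we call $S$ *feasible* if $L_F(S)\le D$. Removing the transmissions of a packet from a schedule leaves a valid schedule, so subsets of feasible sets are feasible.

The utility $f:2^V\to\mathbb R_{\ge0}$ is given by a value oracle. Write $f(v\mid S)=f(S\cup\{v\})-f(S)$. We assume throughout that $f$ is normalized ($f(\emptyset)=0$), nondecreasing, and submodular ($f(v\mid S)\ge f(v\mid R)$ for $S\subseteq R$ and $v\notin R$). It is *additive* if $f(S)=\sum_{v\in S}w_v$ for some weights $w_v\ge0$.

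**Problem 1:** $\max_{S\subseteq V} f(S)$ subject to $L_F(S)\le D$.

## IV. Deadline Constrained Data Forwarding

We first state the algorithm (Section IV-A). We then prove two facts about the delay (Section IV-B) and combine them to obtain the guarantee (Section IV-C). The implementation is treated last (Section IV-D).

### A. Greedy sensor selection

The algorithm is that of [1]. Ties are broken arbitrarily.

**Algorithm 1** Greedy selection

1. Set $S\leftarrow\emptyset$.
2. While some $v\notin S$ makes $S\cup\{v\}$ feasible, add to $S$ such a $v$ with the largest $f(v\mid S)$.
3. Return $S$.

### B. Two bounds on the delay

The first bound counts the work done by the sink or by its child.

**Lemma IV.1.** *Let $S\ne\emptyset$ consist of packets of level at least $i\ge1$. Then $L_F(S)\ge i+|S|-1$. If $S$ lies in one branch, then $L_F(S)\ge i+2(|S|-1)$.*

*Proof:* The sink receives at most one packet per slot, and none before slot $i$. This gives the first bound.

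For the second, let $c$ be the level-1 node of the branch. If $i\ge2$, then $c$ must receive and send every packet. This occupies $2|S|$ slots, none earlier than slot $i-1$, so the last is at least $i-2+2|S|$. If $i=1$, then $c$ sends $|S|$ packets and receives at least $|S|-1$, which occupies at least $2|S|-1$ slots. ∎

For $a\ge\ell(v)$, to *dispatch $v$ for slot $a$* means to hold it at its source and then move it one hop in each of the slots $a-\ell(v)+1,\dots,a$. We observe that

> $(*)$ in slot $t$, a packet dispatched for slot $a$ uses only nodes of levels $a-t$ and $a-t+1$.

In particular, packets dispatched for slots at least two apart never interfere.

The next lemma is the key step. A set is *minimal infeasible* if it is infeasible and all its proper subsets are feasible.

**Lemma IV.2.** *If $C$ is minimal infeasible and $i$ is the lowest level of a packet in $C$, then $i+2(|C|-1)>D$.*

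*Proof:* List $C$ as $v_1,\dots,v_m$ in nondecreasing order of level, and put $a_j=i+2(j-1)$. Suppose to the contrary that $a_m\le D$. Let $k\le m$ be the largest index such that $\ell(v_j)\le a_j$ for all $j\le k$. Since $\ell(v_1)=a_1$, we have $k\ge1$.

Dispatch $v_1,\dots,v_k$ for slots $a_1,\dots,a_k$. By $(*)$, these packets do not interfere with each other, and in slot $t$ they use only levels at most $a_k+1-t$.

The remaining packets, if any, form a proper subset of $C$, so they have a schedule that meets the deadline. By the choice of $k$, their levels all exceed $a_k+2$. A packet makes at most $t$ hops in $t$ slots, so in slot $t$ this schedule uses only levels above $a_k+2-t$.

The two schedules can therefore run simultaneously. They deliver $C$ by slot $D$, a contradiction. ∎

### C. Analysis of Algorithm 1

We say that $X$ *blocks* $Y$ if $X\cup\{y\}$ is infeasible for every $y\in Y\setminus X$.

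**Definition IV.1.** *A nonempty family of feasible sets that is closed under taking subsets is a **$p$-system** if $|Y|\le p|X|$ whenever $X$ and $Y$ are feasible and $X$ blocks $Y$. A 1-system is a **matroid**.*

The usual definition requires $|Y|\le p|X|$ for any two maximal feasible subsets $X,Y$ of a common set. The two definitions agree. In one direction, such an $X$ blocks $Y$. In the other, if $X$ blocks $Y$, then $X$ is a maximal feasible subset of $X\cup Y$, and $Y$ extends to one.

The following classical bound is proved in the appendix.

**Lemma IV.3** ([6]–[8])**.** *If the feasible sets form a $p$-system for an integer $p\ge1$, then Algorithm 1 attains at least $1/(p+1)$ of the optimal utility, and at least $1/p$ of it if $f$ is additive.*

We now prove the structural result, which is [1, Lemma IV.2].

**Lemma IV.4.** *The feasible sets of Problem 1 form a $p$-system, with $p=1$ if the sink has a single child and $p=2$ in general.*

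*Proof:* Let $X$ and $Y$ be feasible, and let $X$ block $Y$. We may assume $Y\not\subseteq X$. Choose $y\in Y\setminus X$ of lowest level. The set $X\cup\{y\}$ contains a minimal infeasible set $C$, and $y\in C$ because $X$ is feasible. Let $i\le\ell(y)$ be the lowest level in $C$. Since $C\setminus\{y\}\subseteq X_{\ge i}$, Lemma IV.2 gives
$$D-i<2|X_{\ge i}|.$$
The set $Y_{\ge i}$ is feasible and contains $y$. For either value of $p$, Lemma IV.1 gives
$$\tfrac{2}{p}\,\bigl(|Y_{\ge i}|-1\bigr)\le D-i.$$
Hence $|Y_{\ge i}|-1<p|X_{\ge i}|$, that is, $|Y_{\ge i}|\le p|X_{\ge i}|$. By the choice of $y$, we also have $Y_{<i}\subseteq X_{<i}$. Adding the two parts gives $|Y|\le p|X|$. ∎

Nothing changes if nodes without packets are kept in the ground set, as in [1]. Such a node never affects feasibility, so if it belongs to $Y$ and $X$ blocks $Y$, it also belongs to $X$.

Lemmas IV.3 and IV.4 together give the main result, which is [1, Proposition IV.2].

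**Proposition IV.1.** *For a normalized, nondecreasing, submodular $f$, Algorithm 1 attains at least $1/3$ of the optimum of Problem 1, and at least $1/2$ if the sink has a single child. If $f$ is additive, it attains at least $1/2$ of the optimum, and is optimal if the sink has a single child.*

**Remark:** Lemma IV.2 and the first bound of Lemma IV.1 use only that a hop lowers the level by at most one and that a shortest path lowers it by exactly one per hop. The same proof thus gives the 2-system property in any connected graph under 1-hop interference, even when routes may be chosen freely. The efficient feasibility test below is for trees only.

### D. Testing feasibility

To run Algorithm 1, we must decide whether a given set $S$ is feasible. In each branch, list the packets of $S$ as $v_1,v_2,\dots$ in nondecreasing order of level, and define
$$r(v_1)=\ell(v_1),\qquad r(v_j)=\max\{\ell(v_j),\,r(v_{j-1})+2\}\quad(j\ge2).$$
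These are the redistributed levels of [1], and the following criterion is equivalent to the delay formula [1, Eq. (III.2)].

**Proposition IV.2.** *A set $S\subseteq V$ is feasible if and only if, for each $1\le i\le D+1$, at most $D-i+1$ of its packets have $r\ge i$.*

*Proof:* Suppose that $S$ is feasible, and fix a schedule and a branch. By the recursion, $r(v_j)=\ell(v_h)+2(j-h)$ for some $h\le j$. Among the first $j$ packets of the branch to reach the sink, at least $j-h+1$ have level at least $\ell(v_h)$. By Lemma IV.1, the $j$-th arrival from the branch therefore occurs no earlier than slot $r(v_j)$. Summing over branches, the number of packets with $r\ge i$ is at most the number of arrivals in slots $i,\dots,D$. This is at most $D-i+1$.

Conversely, suppose that the condition holds. We assign packets to the slots $t=D,D-1,\dots,1$ in turn. At slot $t$, the branch of the packet assigned to slot $t+1$, if there is one, is *barred*. Assign to slot $t$ an unassigned packet $v$ of largest $r$ outside the barred branch. If there is none, leave the slot empty. We claim that just before slot $t$ is treated:

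(a) for $1\le i\le t+1$, at most $t-i+1$ unassigned packets have $r\ge i$;

(b) all unassigned packets in the barred branch have $r\le t-1$.

Both statements hold for $t=D$. Assume them for some $t\ge1$. If $v$ is chosen, then $r(v)\le t$ by (a) with $i=t+1$. The other unassigned packets in its branch have $r\le r(v)-2\le t-2$, so (b) holds for $t-1$.

To check (a) for $t-1$, let $1\le i\le t$. If $v$ is chosen and $i\le r(v)$, the count drops by one, as required. Otherwise, all unassigned packets with $r\ge i$ lie in the branch barred at slot $t$. Their values of $r$ are distinct and, by (b), at most $t-1$. Hence there are at most $t-i$ of them. This proves the claim.

At $t=0$, statement (a) says that every packet has been assigned. Dispatch each packet $v$ for its slot, which is at least $r(v)\ge\ell(v)$. Packets in the same branch have slots at least two apart, so they do not interfere by $(*)$. Packets in different branches share only the sink, which they reach in different slots. Thus $S$ is feasible. ∎

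Equivalently, $S$ is feasible if and only if the $k$-th largest value of $r$ is at most $D-k+1$ for every $k$. This can be checked by sorting in $O(n\log n)$ time. Algorithm 1 makes $O(n^2)$ such checks and $O(n^2)$ oracle calls, so it runs in polynomial time. The proof above also constructs a schedule for its output.

## V. Conclusion

We have reproved the greedy guarantee of Zheng and Shroff for raw data forwarding on a tree under 1-hop interference. If a feasible set cannot accept a further packet, then beyond some level it already contains at least one packet for every two slots in which such packets can arrive. The sink can receive only one packet per slot, which gives the 2-system property. A single branch can sustain only one packet every two slots, which gives the matroid property.

## VI. Appendix

### A. Proof of Lemma IV.3

Let $\emptyset=S_0\subset S_1\subset\dots\subset S_m=S$ be the successive greedy sets, and let $\delta_j=f(S_j)-f(S_{j-1})\ge0$. Let $O$ be an optimal set. For $o\in O$, let $\tau(o)$ be the least $j$ such that $o\in S_j$ or $S_j\cup\{o\}$ is infeasible. Then $1\le\tau(o)\le m$, because $\{o\}$ is feasible and $S$ is maximal.

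The set $S_j$ blocks the feasible set $\{o\in O:\tau(o)\le j\}$, which therefore has at most $pj$ elements. List $O$ as $o_1,o_2,\dots$ in nondecreasing order of $\tau$, and put $j(k)=\lceil k/p\rceil$. Then $k\le p\,\tau(o_k)$, so $j(k)\le\tau(o_k)$. Thus $o_k$ was still a candidate in step $j(k)$, and the greedy rule gives $f(o_k\mid S_{j(k)-1})\le\delta_{j(k)}$. Each value of $j(k)$ occurs at most $p$ times, so
$$\sum_k f(o_k\mid S_{j(k)-1})\le p\sum_{j=1}^m\delta_j=p\,f(S).$$

If $f$ is additive, the left side equals $f(O)$, and so $f(O)\le p\,f(S)$. In general, submodularity and monotonicity show that the left side is at least
$$\sum_{o\in O\setminus S}f(o\mid S)\ \ge\ f(O\cup S)-f(S)\ \ge\ f(O)-f(S).$$
Hence $f(O)\le(p+1)f(S)$. ∎
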